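\documentclass{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,bm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CV}{{\tt CV}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\DeclareMathOperator{\cx}{cx}
\DeclareMathOperator{\Tr}{Tr}
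\DeclareMathOperator{\diag}{diag}

\title{No closed form for the null distribution of the RV coefficient:\\ differential Galois groups of the orthogonal trace integral}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under invariant orthogonal integration, the moment generating function of the RV coefficient is the real symmetric version of the Harish-Chandra--Itzykson--Zuber integral. The Hermitian version is a determinant of exponentials, and a real counterpart of that formula has long been sought. We prove that none exists. For generic spectra in dimension $d$, the minimal linear differential equation of the integral has order $d!$, and its Galois group contains $\mathrm{SL}_{d!}$. Consequently, the integral cannot be built in finitely many steps from solutions of algebraic differential equations, linear or not, of order less than $d!-1$. This threshold is exact.

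We determine the exact threshold for all ranks of the two configurations. It is given by a count of matchings, and depends on the parity of the number of objects. We also prove that, for generic spectra, the null distribution function is expressible by quadratures only in two classical cases, those of the squared correlation and of von Neumann's ratio. The order of the equations needed to express it grows factorially with the smaller rank.
\end{abstract}

\section{Introduction}

The RV coefficient of \citet{escoufier} compares two configurations of the same $n$ objects. Its significance is usually assessed by resampling, or by fitting a distribution to a few null moments \citep{kazi,josse}. \citet{bavaud} defined the null distribution by rotating one configuration along the Haar measure, and obtained four exact moments. He concluded by suggesting that the distribution itself might be out of reach, because its generating function is an orthogonal trace integral for which no analogue of the formula of \citet{harish} and \citet{iz} has been found. The present paper proves that the obstacle is real, and measures it. The main results are Theorems~\ref{thmPhi} and~\ref{thmF} and Corollary~\ref{corHC}, stated in section~\ref{secmain}.

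The integral has an expansion in zonal polynomials \citep{james}, recursive integral representations \citep{bergere}, and asymptotic expansions \citep{hikami}. It is the member $k=\frac12$ of a family of multivariate Bessel functions \citep{opdam}, which are elementary for integer $k$ \citep{chalykh}. \citet{beg} related this kind of integrability to the commutativity of a differential Galois group. The work closest to ours is that of \citet{morikawa}, who studies the differential system of size $d!$ obeyed by the Dunkl kernel in dimension $d$ \citep[see also][]{rdj}, together with its Laplace dual. He computes Stokes constants for $d=2,3$ and conjectures the leading ones in general. The size of a system, however, says little about its solvability: in the unitary case the same system splits into equations of order one. To our knowledge, the Galois group has not been determined for general $d$, and a formula such as a Pfaffian of Bessel or hypergeometric functions has not been excluded.

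We allow a very wide class of formulas, graded by the order of the differential equations which they use (section~\ref{secclosed}). Theorem~\ref{thmPhi} gives the exact grade of the generating function for all ranks $p,q$ of the two configurations. Low ranks are the usual situation in data analysis, and the system is then reducible, in a way governed by the parity of $n-p-q$. Theorem~\ref{thmF} treats the distribution function. It needs a separate proof, since the Laplace transform does not preserve solvability.

The proofs have three steps. We find all the subsystems by deforming the spectra until only a $2\times2$ system is left (sections~\ref{secsub} and~\ref{secfactors}). We identify the Galois groups from the edges of a matching polytope (section~\ref{secgalois}). Finally, we let singular points of the density collide in order to find a large monodromy group (section~\ref{secF}).

\section{Spectra, matchings and closed forms}

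\subsection{The null distribution}

The kernels of two weighted configurations of $n$ objects act on a common space of dimension $d=n-1$ \citep[section 2]{bavaud}. Let $p,q\ge1$ be their ranks, and let
\[
\lambda_1>\dots>\lambda_p>0,\qquad \mu_1>\dots>\mu_q>0
\]
be their positive eigenvalues, assumed simple. Complete both lists by zeros to vectors $\bm\lambda,\bm\mu$ of length $d$, and put $\bm\Lambda=\diag(\bm\lambda)$, $\mathbf{M}=\diag(\bm\mu)$. Under the null hypothesis,
\[
{\tt RV}=\frac{\CV}{\|\bm\lambda\|\,\|\bm\mu\|},\qquad \CV=\Tr(\mathbf{T}\bm\Lambda\mathbf{T}^\top\mathbf{M}),
\]
where $\mathbf{T}$ is Haar distributed on the orthogonal group $\mathbb{O}_d$. The denominator being constant, we study
\begin{equation}\label{defPhi}
\Phi(t)=\Phi_d(t)=\int_{\mathbb{O}_d}\exp\bigl(t\Tr(\mathbf{T}\bm\Lambda\mathbf{T}^\top\mathbf{M})\bigr)\,d\mathbf{T}
\qquad\text{and}\qquad F(s)=\mathbb{P}(\CV\le s).
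\end{equation}

\subsection{Matchings}

Write $[p]=\{1,\dots,p\}$. A permutation $w\in\mathfrak{S}_d$ defines the \emph{matching}
\[
\sigma(w)=\{(\alpha,w(\alpha)):\ \alpha\le p,\ w(\alpha)\le q\}\subset[p]\times[q].
\]
We regard it as a set of disjoint edges of a bipartite graph, or as a $p\times q$ matrix of zeros and ones. The set $\cS$ of matchings so obtained consists of all those whose size lies between $r_-=\max(0,p+q-d)$ and $r_+=\min(p,q)$. The number of its elements of size $r$ is
\[
N_r=\binom pr\binom qr\,r!\quad(r_-\le r\le r_+),\qquad N_r=0\quad\text{otherwise},
\]
and we put $N=\sum_rN_r$. The numbers
\[
z_\sigma=\sum_{(\alpha,\beta)\in\sigma}\lambda_\alpha\mu_\beta\qquad(\sigma\in\cS)
\]
are the values of $\CV$ at permutation matrices. By the Birkhoff theorem and the rearrangement inequality, the maximum $z_{\max}$ of $\CV$ is attained at the identity, whose matching has size $r_+$. The minimum $z_{\min}$ is attained at the order reversal, whose matching has size $r_-$.

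We call the spectra \emph{separated} if the $z_\sigma$ are distinct, and \emph{generic} if
\begin{equation}\label{generic}
\sum_{\alpha\le p,\ \beta\le q}c_{\alpha\beta}\lambda_\alpha\mu_\beta\ne0\qquad\text{for every nonzero }\mathbf{c}\in\{-2,-1,0,1,2\}^{p\times q}.
\end{equation}
Generic spectra are separated. Condition (\ref{generic}) removes finitely many hypersurfaces, and holds for instance for $\lambda_\alpha=3^{-\alpha}$, $\mu_\beta=3^{-p\beta}$.

\subsection{Closed forms}\label{secclosed}

Define the \emph{complexity} $\cx(f)$ of an analytic function $f(t)$ as the least $m$ for which there is a tower
\begin{equation}\label{tower}
\C(t)=K_0\subset K_1\subset\dots\subset K_l,\qquad f\in K_l,\qquad \operatorname{tr.deg}(K_i/K_{i-1})\le m,
\end{equation}
of differential fields of meromorphic functions on some disc. The length $l$ is not restricted.

For $m\ge1$, the functions of complexity at most $m$ are stable under algebraic operations, differentiation, indefinite integration and composition. In particular they are stable under determinants and Pfaffians of any size. They include the solutions of all algebraic differential equations of order $m$, and of all linear ones of order $m+1$, whose coefficients have already been constructed. Elementary, elliptic, Bessel and Gauss hypergeometric functions thus have complexity at most~1, and Painlev\'e transcendents at most~2.

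A much smaller class is that of \emph{Liouvillian} functions, or functions expressible by quadratures. Here each step of (\ref{tower}) adjoins an algebraic element, an integral, or the exponential of an integral.

Suppose that $f$ satisfies a linear differential equation over $\C(t)$. The $\C(t)$-span $\cD f$ of its derivatives is a differential module, whose dimension is the order of the minimal equation of $f$. Its composition factors correspond to the irreducible factors of that equation. We use the standard Galois theory of such modules \citep{vdps}. In particular, if $f$ is Liouvillian, the Galois group of each factor has a solvable identity component.

\begin{lemma}[proved in the Appendix]\label{lemtower}
(a) If the composition factors of $\cD f$ have dimension at most $R$, then $\cx(f)\le\max(R-1,1)$.

(b) If the Lie algebra of the Galois group of one factor contains a simple Lie algebra of rank $\rho$, then $\cx(f)\ge\rho$.
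\end{lemma}

This criterion is of a known type: see \citet{singer} and \citet{nguyen} for towers of linear equations, and \citet{nishioka} and \citet{fjn} for nonlinear ones. The difficulty lies in finding the groups.

\section{The complexity of invariant orthogonal integration}

\subsection{Main results}\label{secmain}

\begin{theorem}[The generating function]\label{thmPhi}
Let the spectra be generic. The minimal linear differential equation of $\Phi$ over $\C(t)$ has order $N$. The orders of its irreducible factors are the nonzero numbers
\[
R_r=N_{r-1}+N_r,\qquad r\equiv n-p-q\pmod 2,
\]
and the Galois group of the factor of order $R_r$ contains $\mathrm{SL}_{R_r}(\C)$. Unless $p=q=1$,
\begin{equation}\label{cxPhi}
\cx(\Phi)=\max_{r\,\equiv\, n-p-q\ (\mathrm{mod}\ 2)}(N_{r-1}+N_r)-1 .
\end{equation}
\end{theorem}

For full rank, the result extends to the Bessel functions $J_k$ recalled in section~\ref{secsystem}. The values $k=\frac12,1,2$ give the trace integrals for real symmetric, Hermitian and quaternionic Hermitian matrices.

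\begin{corollary}[No orthogonal Harish-Chandra formula]\label{corHC}
Let $p=q=d\ge2$, let the spectra be generic, and let $k>0$ not be an integer. Then $t\mapsto J_k(t\bm\lambda,\bm\mu)$ has a minimal equation of order $d!$, whose Galois group contains $\mathrm{SL}_{d!}(\C)$, and its complexity is exactly $d!-1$. This applies in particular to the orthogonal integral (\ref{defPhi}).
\end{corollary}

A formula in the $2d$ eigenvalues would restrict to a formula in $t$ along a generic ray. Hence no stock of special functions obeying differential equations of bounded order can express the orthogonal integral in all dimensions. For $d=3$, equations of order at most four already fail.

For the distribution function, let $z'$ be the second largest of the $z_\sigma$, and let $F_+$ be the restriction of $F$ to $(z',z_{\max})$. A piecewise formula for $F$ must in particular give a formula for $F_+$.

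\begin{theorem}[The distribution function]\label{thmF}
Let $n\ge4$ and let the spectra be separated.

(a) $F_+$ is Liouvillian if and only if either $p=q=1$, or $\min(p,q)=1$ and $n$ is odd. In these cases $F$ is Liouvillian between any two consecutive $z_\sigma$.

(b) If $r_+=\min(p,q)\ge3$, then $\ \frac12\,(r_+-3)!\le\cx(F_+)\le N-1$.
\end{theorem}

The first exception in (a) is the beta law of a squared correlation. The second is the case solved by \citet{vn}. For all other ranks and sample sizes, the exact $p$-value $1-F$ of the RV test cannot be written by quadratures. For full rank, the two bounds in (b) differ by a factor less than $2d^3$. Table~\ref{tab} illustrates Theorem~\ref{thmPhi}.

\begin{table}[h]
\centering
\caption{Order and complexity of $\Phi$ for $p=q$ and $n>2p$.}\label{tab}
\medskip
\begin{tabular}{lrrrr}
\toprule
$p=q$ & 2 & 3 & 4 & 5\\
\midrule
order $N$ & 7 & 34 & 209 & 1546\\
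$\cx(\Phi)$, $n$ even & 5 & 26 & 119 & 1199\\
$\cx(\Phi)$, $n$ odd & 4 & 23 & 167 & 799\\
\bottomrule
\end{tabular}
\end{table}

\subsection{A differential system on matchings}\label{secsystem}

From now on the spectra are separated. We use the following facts about the Dunkl kernel $E_k$ of the symmetric group, for $k>0$ \citep{dunkl,opdam}. It is an entire function on $\C^d\times\C^d$, symmetric in its two arguments and invariant under their simultaneous permutation. It satisfies $E_k(\mathbf{0},\bx')=1$, $E_k(t\bx,\bx')=E_k(\bx,t\bx')$ and
\begin{equation}\label{dunkl}
\frac{\partial E_k}{\partial x_\alpha}(\bx,\bx')+k\sum_{\gamma\ne\alpha}\frac{E_k(\bx,\bx')-E_k(s_{\alpha\gamma}\bx,\bx')}{x_\alpha-x_\gamma}=x'_\alpha\,E_k(\bx,\bx'),
\end{equation}
where $s_{\alpha\gamma}$ is a transposition. For real $\bx'$, it is the Laplace transform in $\bx$ of a compactly supported probability measure \citep{rosler}. Its average over the permutations of $\bx'$ is $J_k(\bx,\bx')$, and $J_{1/2}(t\bm\lambda,\bm\mu)=\Phi(t)$ \citep{dejeu}.

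Put $y_w(t)=E_k(t\bm\lambda,\bm\mu\circ w)$. By invariance, $y_w$ depends on $\sigma(w)$ only. Define operators on the functions of $w$ by
\begin{align*}
(\bZ\by)_w&=z_{\sigma(w)}\,y_w, & (\bL\by)_w&=k\sum_{\alpha<\gamma}(y_w-y_{ws_{\alpha\gamma}}),\\
(\bB_\alpha\by)_w&=\mu_{w(\alpha)}\,y_w, & (\bm\Gamma_\alpha\by)_w&=k\sum_{\gamma\ne\alpha}\frac{y_w-y_{ws_{\alpha\gamma}}}{\lambda_\alpha-\lambda_\gamma}\qquad(\alpha\le p).
\end{align*}
They preserve the functions of $\sigma(w)$, so we view them as $N\times N$ matrices, and $\by$ as a column indexed by $\cS$. Write $\partial_\alpha=\partial/\partial\lambda_\alpha$. Equation (\ref{dunkl}), first summed against $x_\alpha$ and then taken alone, gives
\begin{equation}\label{system}
\by'=\Bigl(\bZ-\frac{\bL}{t}\Bigr)\by,\qquad\qquad \partial_\alpha\by=(t\bB_\alpha-\bm\Gamma_\alpha)\,\by .
\end{equation}
These equations are compatible, in the sense that
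\begin{equation}\label{flat}
\partial_\alpha\bZ=\bB_\alpha,\qquad[\bZ,\bB_\alpha]=[\bL,\bm\Gamma_\alpha]=0,\qquad[\bZ,\bm\Gamma_\alpha]+[\bL,\bB_\alpha]=0 .
\end{equation}
Indeed, the sum of all transpositions is central, and the last two commutators have entries only at $(w,ws_{\alpha\gamma})$, where they equal $\mp k(\mu_{w(\alpha)}-\mu_{w(\gamma)})$. Symmetric statements hold for the derivatives in $\mu_1,\dots,\mu_q$.

The entries of $\bL$ are found by counting transpositions. Let $\sigma$ have size $r$, and put
\[
a_r=d-p-q+r ,
\]
which is the number of $\gamma>p$ with $w(\gamma)>q$. For $\tau\ne\sigma$:
\begin{itemize}
\item $L_{\sigma\tau}=-k$ if $\tau$ arises by exchanging the partners of two edges, or by moving one end of an edge to an unmatched index (\emph{lateral moves});
\item $L_{\sigma\tau}=-k$ if $\tau$ arises by adding an edge;
\item $L_{\sigma\tau}=-k\,a_r$ if $\tau$ arises by deleting an edge;
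\end{itemize}
and $L_{\sigma\tau}=0$ otherwise. Lateral moves connect all matchings of a given size. Since the rows sum to zero, the diagonal entry $\delta_\sigma=L_{\sigma\sigma}$ depends on $r$ only:
\begin{equation}\label{delta}
\delta_r=k\Bigl[pq+r(d-p-q)+\binom r2\Bigr],\qquad \delta_r-\delta_{r-1}=k(a_r-1).
\end{equation}

For $k=\frac12$ we have $\Phi=\bm\theta\by$, where the row $\bm\theta$ is the law of $\sigma(w)$ for uniform $w$. Write $y_\sigma(t)=\int e^{ts}u_\sigma(ds)$, and let $\mathbf{F}$ be the column of the distribution functions of the $u_\sigma$. In the sense of distributions, (\ref{system}) becomes
\begin{equation}\label{okubo}
\bigl((s-\bZ)\bu\bigr)'=\bL\bu,\qquad\qquad(s-\bZ)\mathbf{F}'=\bL\mathbf{F},\qquad F=\bm\theta\mathbf{F}.
\end{equation}
In particular, $F$ is analytic between consecutive $z_\sigma$. For full rank these are, up to normalization, the systems of \citet{morikawa}. The matrix $-\bL$ generates the reflection chain used by \citet{jiang} to represent the Dunkl kernel.

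\subsection{Deforming the spectra}\label{secsub}

Let $\cM=\C(t)^{\cS}$ be the module of rational \emph{row} vectors, with derivation
\[
\nabla\bm\ell=\bm\ell'+\bm\ell\,(\bZ-\bL/t),\qquad\text{so that}\qquad(\bm\ell\by)'=(\nabla\bm\ell)\,\by .
\]
For each $\sigma$ there is a unique formal series $\bh_\sigma=\sum_{m\ge0}\bh_{\sigma,m}t^{-m}$, starting with the unit row $\mathbf{e}_\sigma$, such that $\nabla\bh_\sigma=(z_\sigma-\delta_\sigma/t)\bh_\sigma$. Indeed this equation reads
\begin{equation}\label{rec}
\bh_{\sigma,m+1}(\bZ-z_\sigma)=\bh_{\sigma,m}(\bL-\delta_\sigma+m).
\end{equation}
Its component $\tau\ne\sigma$ gives $h_{\sigma,m+1}(\tau)$, and its component $\sigma$ gives $h_{\sigma,m}(\sigma)$ for $m\ge1$. All the coefficients are polynomials in the quantities $(z_\tau-z_\sigma)^{-1}$.

Over $\C((1/t))$, the module $\cM$ is the direct sum of the lines spanned by the $\bh_\sigma$. These are pairwise non-isomorphic, since the $z_\sigma$ differ. Hence every submodule of $\cM$ becomes the span of $\{\bh_\sigma:\sigma\in S\}$ for a set $S\subset\cS$, which determines it. We call $S$ its \emph{support}, and we say that a set is \emph{closed} if it is the support of a submodule. Put
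\[
\bv_S=\bigwedge_{\sigma\in S}\bh_\sigma .
\]
Let $\mathcal{U}\subset\C^{p+q}$ be the set of complex spectra for which $\lambda_1,\dots,\lambda_p$ are distinct and nonzero, so are $\mu_1,\dots,\mu_q$, and the $z_\sigma$ are distinct. It is the complement of a hypersurface, hence connected.

\begin{lemma}[proved in the Appendix]\label{lemdeform}
(a) $S$ is closed if and only if $\bv_S$ is a polynomial in $1/t$. This holds for any system $\by'=(\bZ-\bL/t)\by$ in which $\bZ$ is diagonal with distinct entries.

(b) If $\bv_S$ is a polynomial of degree at most $m_0$ in $1/t$ at one point of $\mathcal{U}$, then the same holds at every point of $\mathcal{U}$.
\end{lemma}

\begin{lemma}\label{lemlink}
If $S$ is closed, $\sigma\in S$, and $L_{\sigma\tau}$ is not an integer, then $\tau\in S$.
\end{lemma}

\begin{proof}
Suppose $\tau\notin S$. As $\sigma$ and $\tau$ differ by a transposition, $z_\tau-z_\sigma=\xi_1\eta_1$, where $\xi_1$ and $\eta_1$ are nonzero linear forms in $\bm\lambda$ and $\bm\mu$. Complete them to linear coordinates $(\xi_i)$ on $\C^p$ and $(\eta_i)$ on $\C^q$. Start from a general point, keep $\xi_1,\eta_1$ fixed, and multiply all the other coordinates by a factor tending to infinity.

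The difference of the values $z$ of two distinct matchings is a nonzero bilinear form. It stays constant if it is a multiple of $\xi_1\eta_1$, and tends to infinity otherwise. This divides $\cS$ into classes. The class of $\sigma$ is $\{\sigma,\tau\}$, because a line contains at most two matrices of zeros and ones. By (\ref{rec}), each of the series $\bh$ converges coefficientwise. Its limit vanishes outside its own class, and solves (\ref{rec}) for the principal submatrices of $\bZ$ and $\bL$ on that class.

By Lemma~\ref{lemdeform}, the limit of $\bv_S$ is a polynomial in $1/t$. Let $\bh=(h(\sigma),h(\tau))$ be the limit of $\bh_\sigma$. The coordinates of $\lim\bv_S$ indexed by $(S\setminus\{\sigma\})\cup\{\tau\}$ and by $S$ have ratio $\pm h(\tau)/h(\sigma)$, which is therefore rational. So $\{\sigma\}$ is closed for the $2\times2$ system, and $\bh$ is a polynomial in $1/t$ by Lemma~\ref{lemdeform}(a).

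Put $A=-L_{\sigma\tau}>0$, $B=-L_{\tau\sigma}>0$ and $\Delta=z_\tau-z_\sigma$. By (\ref{delta}), $\delta_\sigma-\delta_\tau=A-B$ for every type of move. The recursion gives $m\,h_m(\sigma)=B\,h_m(\tau)$ for $m\ge1$, and then
\[
h_1(\tau)=-\frac A\Delta,\qquad h_{m+1}(\tau)=\frac{(m-A)(m+B)}{m\,\Delta}\,h_m(\tau).
\]
Since $A$ is not an integer, none of these terms vanishes. This is a contradiction.
\end{proof}

\subsection{The irreducible factors}\label{secfactors}

Take $k=\frac12$. By Lemma~\ref{lemlink}, a closed set is stable under lateral moves and additions, and under deletions from size $r$ when $a_r$ is odd. A nonempty closed set is therefore of the form
\begin{equation}\label{closedsets}
\cS_{\ge r}=\{\sigma\in\cS:|\sigma|\ge r\},\qquad r_-\le r\le r_+,\quad\text{with $r=r_-$ or $a_r$ even.}
\end{equation}

\begin{lemma}\label{lemcyclic}
The map $\bm\ell\mapsto\bm\ell\by$ is an isomorphism from $\cM$ onto $\cD\Phi$.
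\end{lemma}

\begin{proof}
A submodule with support $S$ has a basis $\bm\ell_\sigma=\mathbf{e}_\sigma+O(1/t)$, $\sigma\in S$, whose columns in $S$ form the identity matrix. In this basis $\nabla$ has matrix $\diag(z_\sigma)_{\sigma\in S}+O(1/t)$. By Gronwall's inequality, every function $\bm\ell\by$ coming from the submodule is
\begin{equation}\label{growth}
O\bigl(|t|^C\exp(\max_{\sigma\in S}tz_\sigma)\bigr)\qquad(t\to\pm\infty)
\end{equation}
for some $C$. On the other hand, $t^{-1}\log\Phi(t)$ tends to $z_{\min}$ at $-\infty$, and to $z_{\max}$ at $+\infty$.

The support of the submodule generated by $\bm\theta$ thus contains the minimizing matching, of size $r_-$. By (\ref{closedsets}), $\bm\theta$ generates $\cM$, so the image of the map is $\cD\Phi$.

Suppose that the kernel has nonempty support $S$. Then $S$ contains the maximizing matching. In the basis $\mathbf{e}_\tau$, $\tau\notin S$, of the quotient, $\nabla$ has matrix $\diag(z_\tau)_{\tau\notin S}+O(1/t)$. So $\Phi$ obeys (\ref{growth}) with the complement of $S$ in place of $S$, which fails as $t\to+\infty$.
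\end{proof}

The submodules allowed by (\ref{closedsets}) all exist. They are obtained by removing objects two at a time, the positive eigenvalues being kept fixed.

\begin{lemma}\label{lemshift}
The nonzero submodules of $\cD\Phi_d$ are the $\cD\Phi_{d'}$ with $\max(p,q)\le d'\le d$ and $d'\equiv d\pmod2$. All the sets (\ref{closedsets}) are closed.
\end{lemma}

\begin{proof}
In terms of zonal polynomials \citep[chapter 7]{muirhead},
\[
\Phi_d(t)=\sum_\kappa\frac{t^{|\kappa|}}{|\kappa|!}\,\frac{C_\kappa(\lambda_1,\dots,\lambda_p)\,C_\kappa(\mu_1,\dots,\mu_q)}{C_\kappa(\bI_d)},\qquad
C_\kappa(\bI_d)=c_\kappa\prod_{i=1}^p\Bigl(\frac{d+1-i}2\Bigr)_{\kappa_i}.
\]
The sum runs over partitions with at most $r_+$ parts, $(x)_m$ is the rising factorial, and $c_\kappa$ does not depend on $d$. If $d-2\ge\max(p,q)$, then $C_\kappa(\bI_d)/C_\kappa(\bI_{d-2})$ is a constant multiple of
\[
\prod_{i=1}^p\Bigl(\kappa_i+\frac{d-1-i}2\Bigr).
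\]
For every $u$, the product $\prod_{i\le p}(\kappa_i+u-i/2)$ is the eigenvalue on $C_\kappa$ of a Sekiguchi operator. This is a differential operator in $\lambda_1,\dots,\lambda_p$ whose coefficients are rational, and regular where these variables are distinct \citep[chapter VI]{macdonald}. Applied to $\Phi_d$ with $u=(d-1)/2$, it yields a nonzero multiple of $\Phi_{d-2}$. By the second equation in (\ref{system}), $\Phi_{d-2}=\bm\ell\by$ with $\bm\ell$ polynomial in $t$. Thus $\cD\Phi_{d-2}\subset\cD\Phi_d$, and we may iterate.

By Lemma~\ref{lemcyclic} in dimension $d'$, the values $z_\sigma$ occurring in the formal decomposition of $\cD\Phi_{d'}$ are those with $|\sigma|\ge p+q-d'$. This identifies its support. For even $a_r$, the choice $d'=d-a_r$ gives $\cS_{\ge r}$. By (\ref{closedsets}) there are no other nonzero submodules.
\end{proof}

The submodules thus form a chain. Its successive quotients correspond to the nonempty \emph{blocks}
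\[
\cB=\{\sigma\in\cS:\ |\sigma|\in\{r-1,r\}\},\qquad a_r\text{ odd}.
\]
Since $a_r$ is odd exactly when $r\equiv n-p-q\pmod2$, the orders in Theorem~\ref{thmPhi} are established.

\subsection{The Galois groups}\label{secgalois}

\begin{lemma}\label{lemSL}
For generic spectra, the Galois group $G$ of the factor attached to a block $\cB$ contains $\mathrm{SL}(\C^{\cB})$.
\end{lemma}

\begin{proof}
\emph{Step 1: the Lie algebra acts irreducibly.} Identify the solution space with $\C^{\cB}$ by means of the formal solutions at infinity, which are $e^{z_\sigma t}t^{-\delta_\sigma}$ times Laurent series. The group $G$ contains the formal monodromy and the exponential torus \citep[chapters 3 and 8]{vdps}. Both are diagonal, and the Lie algebra of the torus contains $\bZ_\cB=\diag(z_\sigma)_{\sigma\in\cB}$.

The fixed field of the identity component $G^\circ$ is a finite extension of $\C(t)$. It is unramified outside $0$ and $\infty$, the only singular points of (\ref{system}), so it is generated by a root of $t$. Hence the formal monodromy generates $G/G^\circ$. A subspace stable under $G^\circ$ is stable under $\bZ_\cB$, so it is a coordinate subspace, and is then stable under $G$. As the factor is irreducible, the Lie algebra $\mathfrak{g}$ of $G$ acts irreducibly.

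\emph{Step 2: enlarging the torus.} We use a device of Gabber \citep[chapter 1]{katz}. Let $\mathfrak{t}$ consist of the matrices $\diag(\langle\mathbf{c},\sigma\rangle)_{\sigma\in\cB}$ with $\mathbf{c}\in\C^{p\times q}$. The matrix unit $\mathbf{E}_{\sigma\tau}$ has weight $\sigma-\tau$ under $\mathfrak{t}$. By (\ref{generic}), the eigenspaces of $\operatorname{ad}\bZ_\cB$ are exactly the weight spaces of $\mathfrak{t}$. So $\mathfrak{t}$ normalizes $\mathfrak{g}$, and $\mathfrak{h}=\mathfrak{g}+\mathfrak{t}$ is an irreducible Lie algebra with $[\mathfrak{h},\mathfrak{h}]\subset\mathfrak{g}$. It suffices to show that $\mathfrak{h}$ contains all $\mathbf{E}_{\sigma\tau}$ with $\sigma\ne\tau$.

\emph{Step 3: producing matrix units.} Let $r$ be the largest size in $\cB$. Call two distinct elements $\sigma,\tau$ of $\cB$ \emph{joined} if they share no edge, their union is a single path or cycle, and one of them has size $r$. We claim that $\mathbf{E}_{\sigma\tau}\in\mathfrak{h}$ in that case.

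Call a vertex \emph{inner} if it has degree two in $\sigma\cup\tau$. Define $\mathbf{c}$ on an edge of $\sigma\cup\tau$ as its number of inner ends, and as $-1$ on the other edges. For any matching $\chi$, the value $\langle\mathbf{c},\chi\rangle$ is at most the number of inner vertices. Equality requires that $\chi$ lie in $\sigma\cup\tau$ and cover all inner vertices, that is, $\chi\in\{\sigma,\tau\}$. (This is the adjacency argument for matching polytopes; compare \citealp{chvatal}.)

The corresponding element of $\mathfrak{t}$ has top eigenspace $V=\C\mathbf{e}_\sigma+\C\mathbf{e}_\tau$. The signs of its adjoint eigenvalues split $\mathfrak{h}$ as $\mathfrak{h}_-\oplus\mathfrak{h}_0\oplus\mathfrak{h}_+$. If $V'\subset V$ is stable under $\mathfrak{h}_0$, the Poincar\'e--Birkhoff--Witt theorem shows that the $\mathfrak{h}$-module generated by $V'$ meets $V$ in $V'$ only. So $V$ is irreducible under $\mathfrak{h}_0$, and some element of $\mathfrak{h}$ has a nonzero $(\sigma,\tau)$ entry. Its component of weight $\sigma-\tau$ also lies in $\mathfrak{h}$.

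Now suppose $\sigma'-\tau'=\sigma-\tau$ with $\sigma',\tau'\in\cB$. Then $\sigma'$ and $\tau'$ arise from $\sigma$ and $\tau$ by adding the same edges. No edge can be added, since $r$ is the largest size. The weight space is therefore $\C\mathbf{E}_{\sigma\tau}$, and the claim follows.

\emph{Step 4: the graph of joined pairs is connected, or all its components have at least three elements.} For $r\le1$ it is connected. Indeed, the empty matching, if present, is joined to all single edges, and two single edges with a common end are joined.

Let $r\ge2$. If $\cB$ has two sizes, a matching of size $r$ is joined by paths to $r!$ matchings of size $r-1$, one for each ordering of its edges. By symmetry, every matching of size $r-1$ occurs in this way. If $\cB$ has one size, each matching is joined by cycles to $(r-1)!$ others, which is enough for $r\ge3$. For $r=2$, it is also joined to another one by a path, unless $p=q=2$. In that last case $\cB$ consists of two joined elements.

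\emph{Step 5: conclusion.} By commutators, $\mathfrak{h}$ contains $\mathfrak{sl}(\C^Q)$ for each component $Q$. If there is one component, we are done. Otherwise, let $\sigma,\tau$ lie in different components. Because the components have at least three elements, no other matrix unit has the same weight as $\mathbf{E}_{\sigma\tau}$ under the diagonal matrices of $\bigoplus_Q\mathfrak{sl}(\C^Q)$. Hence, for all $\sigma\ne\tau$, the algebra $\mathfrak{h}$ contains $\mathbf{E}_{\sigma\tau}$ as soon as one of its elements has a nonzero $(\sigma,\tau)$ entry. By irreducibility, these pairs form a strongly connected directed graph. Commutators then give all the $\mathbf{E}_{\sigma\tau}$.
\end{proof}

Since $\mathfrak{sl}_R$ has rank $R-1$, and $N_{r_+}\ge2$ unless $p=q=1$, Lemma~\ref{lemtower} gives (\ref{cxPhi}). This completes the proof of Theorem~\ref{thmPhi}.

In Corollary~\ref{corHC} all moves are lateral, so $\cM$ is irreducible by Lemma~\ref{lemlink} for every non-integer $k>0$. It is therefore isomorphic to the module generated by the nonzero function $J_k(t\bm\lambda,\bm\mu)=\bm\theta\by$. The proof of Lemma~\ref{lemSL} applies unchanged with $\cB=\cS$, and Lemma~\ref{lemtower} concludes.

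\subsection{The distribution function}\label{secF}

Again $k=\frac12$. The first system in (\ref{okubo}) can be written
\begin{equation}\label{fuchs}
\bu'=(s-\bZ)^{-1}(\bL-\bI)\,\bu .
\end{equation}
It is Fuchsian. Its composition factors thus correspond to those of its monodromy representation, and their Galois groups are the Zariski closures of their monodromy groups \citep[chapters 5 and 6]{vdps}. The next lemma shows that the density $f=F_+'$ sees all of them, apart from trivial ones.

\begin{lemma}[proved in the Appendix]\label{lemtransfer}
Unless $p=q=1$, every nontrivial composition factor of (\ref{fuchs}) is a composition factor of $\cD f$.
\end{lemma}

The monodromy group is generated by elements $\mathbf{g}_\sigma$, given by simple loops around the $z_\sigma$. Call $\cC\subset\cS$ a \emph{cluster} if, along some path in $\mathcal{U}$ converging in $\C^{p+q}$, the $z_\sigma$ with $\sigma\in\cC$ have a common limit, different from the limits of the others.

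\begin{lemma}[proved in the Appendix]\label{lemmono}
(a) Up to conjugacy, the monodromy representation of (\ref{fuchs}) is constant along paths in $\mathcal{U}$, the loops being deformed continuously.

(b) $\mathbf{g}_\sigma-\bI$ has rank at most one, and the eigenvalues of $\mathbf{g}_\sigma$ are $e^{2\pi i\delta_\sigma},1,\dots,1$.

(c) The monodromy around a cluster $\cC$ has the eigenvalues of $\exp(2\pi i\bL_\cC)$, where $\bL_\cC$ is the principal submatrix on $\cC$. Its remaining eigenvalues equal $1$.
\end{lemma}

Let $2\le j\le p$, and let $w$ be a permutation such that at most one of $w(1),\dots,w(j)$ exceeds $q$. The set
\[
\cC=\{\sigma(wv):v\in\mathfrak{S}_j\}
\]
consists of $j!$ matchings of the same size. It is a cluster: let $\lambda_1,\dots,\lambda_j$ merge, the other parameters being general. Moreover $\bL_\cC=\delta\,\bI-\frac12\bm\Omega$, where $\delta\in\frac12\mathbb{Z}$ is given by (\ref{delta}), and $\bm\Omega$ is the sum of the transpositions in the regular representation of $\mathfrak{S}_j$.

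The eigenvalues of $\bm\Omega$ are the content sums $\operatorname{ct}(\kappa)$ of the partitions $\kappa\vdash j$, the content of a box being its column index minus its row index. The multiplicity contributed by $\kappa$ is $\dim(\kappa)^2$, where $\dim(\kappa)$ is the degree of the irreducible representation. So the monodromy around $\cC$ has the eigenvalue $-1$ with multiplicity
\begin{equation}\label{omega}
\omega=\sum_{\kappa\vdash j,\ \ 2\delta-\operatorname{ct}(\kappa)\text{ odd}}\dim(\kappa)^2 .
\end{equation}
For $j=2$ and integer $\delta$, we get $\omega=2$. For $j=3$ the content sums are $3,0,-3$, and $\omega$ is $2$ or $4$.

\begin{lemma}[proved in the Appendix]\label{lemparity}
For $j\ge5$, one has $\omega\ge(j-3)!$.
\end{lemma}

\begin{lemma}\label{lemcluster}
If $\omega>0$, the monodromy representation has a composition factor $W$ of dimension at least $\omega$, whose Galois group has a non-solvable identity component. The derived Lie algebra of this group is $\mathfrak{sl}(W)$, $\mathfrak{sp}(W)$ or $\mathfrak{so}(W)$.
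\end{lemma}

\begin{proof}
Put $\varepsilon=e^{2\pi i\delta}=\pm1$. Fix a composition series, and transport it by Lemma~\ref{lemmono}(a). Since $\mathbf{g}_\sigma-\bI$ has rank at most one, $\mathbf{g}_\sigma$ acts nontrivially on at most one factor.

Two elements $\sigma,\tau$ of $\cC$ that differ by a transposition $s_{\alpha\gamma}\in\mathfrak{S}_j$ form a cluster when $\lambda_\alpha$ and $\lambda_\gamma$ merge. The monodromy around this pair has eigenvalues $-\varepsilon,-\varepsilon,1,\dots,1$. It is a product of conjugates of $\mathbf{g}_\sigma$ and $\mathbf{g}_\tau$. If these acted nontrivially on no common factor, its eigenvalues would be $\varepsilon,\varepsilon,1,\dots,1$. Since transpositions generate $\mathfrak{S}_j$, all the $\mathbf{g}_\sigma$ with $\sigma\in\cC$ act nontrivially on one and the same factor $W$. The monodromy $\mathbf{g}_\cC$ around $\cC$ is trivial on the other factors. Its $\omega$ eigenvalues $-1$ therefore occur on $W$, and $\dim W\ge\omega$.

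Next, $\mathbf{g}_\cC$ is a product of unipotent elements of the monodromy group. If $\varepsilon=1$, take the loops around the single points. If $\varepsilon=-1$, bring $\lambda_1,\dots,\lambda_j$ close together, and then let $\lambda_2$ approach $\lambda_1$. This splits $\cC$ into pairs, and the loops around these pairs are unipotent. As $\mathbf{g}_\cC$ is nontrivial on $W$, the Galois group $G$ of $W$ contains a nontrivial unipotent element. It is reductive, because $W$ is irreducible. Hence $G^\circ$ is not a torus, and is not solvable.

In particular, $G^\circ$ has an irreducible submodule $W_1\subset W$ of dimension at least two. Each generator $\mathbf{g}_\sigma$, $\sigma\in\cS$, fixes a hyperplane of $W$ pointwise. So the irreducible $G^\circ$-modules $\mathbf{g}_\sigma W_1$ and $W_1$ intersect nontrivially, and coincide. Thus $W_1=W$.

The derived Lie algebra of $G$ is then semisimple, irreducible, and normalized by an element $\mathbf{g}$ with $\operatorname{rank}(\mathbf{g}-\bI)=1$. By a theorem of Kazhdan--Margulis, Gabber and Beukers--Heckman, every such algebra is $\mathfrak{sl}(W)$, $\mathfrak{sp}(W)$ or $\mathfrak{so}(W)$ \citep[Theorems 1.4 and 1.5]{katz}.
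\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmF}]
By symmetry assume $p\ge q$. By Lemmas~\ref{lemtransfer} and~\ref{lemcluster}, a cluster with $\omega>0$ shows that $f$, and hence $F_+$, is not Liouvillian.
\begin{itemize}
\item If $p\ge3$ and $q\ge2$, take $j=3$ and $w$ the identity.
\item If $p\ge2$, $q=1$ and $d$ is odd, take $j=2$ and $w$ the identity. Then $\delta=\delta_1=(d-1)/2$ is an integer.
\item If $p=q=2$ and $d\ge4$ is even, take $j=2$, $w(1)=1$ and $w(2)=3$. Then $\delta=\delta_1=d/2$ is an integer.
\item If $p=q=2$ and $d=3$, add $1$ to all six eigenvalues. This translates $\CV$, preserves separation, and leads to the case $p=q=3$.
\item If $p=q=2$ and $d\ge5$ is odd, Lemma~\ref{lemshift} gives $c(t)\Phi_3=P(t,\partial_t)\Phi_d$, with $c\ne0$ and $P$ polynomial. The densities then satisfy $c(-\partial_s)f_3=P(-\partial_s,s)f_d$ just below $z_{\max}$. An equation with constant coefficients is solved by quadratures, so $f_d$ cannot be Liouvillian, since $f_3$ is not.
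\end{itemize}

Two cases remain. If $p=q=1$, then $\CV/(\lambda_1\mu_1)$ has the beta law with parameters $\frac12$ and $\frac{d-1}2$, whose density is algebraic. If $q=1$ and $d$ is even, put $b_\alpha=\lambda_\alpha\mu_1$, so that $\CV=\sum_\alpha b_\alpha x_\alpha^2$ with $\bx$ uniform on the sphere. For $\zeta>b_1$, integrating $\exp(-\sum_\alpha(\zeta-b_\alpha)x_\alpha^2)$ over $\mathbb{R}^d$ in polar coordinates gives
\[
\E\bigl[(\zeta-\CV)^{-d/2}\bigr]=\prod_{\alpha=1}^d(\zeta-b_\alpha)^{-1/2}.
\]
The left side is a multiple of the derivative of order $d/2-1$ of the Stieltjes transform. By Stieltjes inversion, $F^{(d/2)}$ is algebraic between consecutive $b_\alpha$, as found by \citet{vn}. This proves (a).

The upper bound in (b) follows from (\ref{okubo}) and Lemma~\ref{lemtower}(a). For $q\le5$, the lower bound says only that $F_+$ is not algebraic, which follows from (a). For $q\ge6$, take $j=q$ and $w$ the identity. Then $\dim W\ge(q-3)!\ge6$ by Lemma~\ref{lemparity}. The Lie algebra in Lemma~\ref{lemcluster} is therefore simple, of rank at least $\lfloor\frac12\dim W\rfloor\ge\frac12(q-3)!$. Lemmas~\ref{lemtransfer} and~\ref{lemtower}(b) give $\cx(F_+)\ge\cx(f)\ge\frac12(q-3)!$.
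\end{proof}

\section{Discussion and conclusion}

The unitary and orthogonal trace integrals obey the same system (\ref{system}), with $k=1$ and $k=\frac12$. Their difference can be traced to the factor $m-A$ in the proof of Lemma~\ref{lemlink}. For integer $k$ it stops the series. For $k=\frac12$ it ties all the permutations together, and the resulting group is too large for any formula in special functions of bounded order. In low rank, the same factor vanishes for some $m$ at every second size of matching, which explains the role of the parity of $n$.

These results concern finite formulas. They do not exclude infinite series, multiple definite integrals or numerical evaluation. Indeed (\ref{okubo}) describes the exact null distribution by a system whose size does not depend on $n$ once $n>p+q$. Likewise, (\ref{system}) gives all the moments through
\[
\E(\CV^m)=\bm\theta\bx_m,\qquad(m+\bL)\,\bx_m=m\,\bZ\bx_{m-1},\qquad\bx_0=\mathbf{1}.
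\]
Both are usable for a few variables. For larger ranks, the lower bounds give a reason to rely on approximations, such as the four-moment test of \citet{bavaud}.

Two questions are left open. The complexity of $F_+$ is only bracketed by Theorem~\ref{thmF}. Also, spectra with repeated positive eigenvalues are not covered, and the Galois groups in Theorem~\ref{thmPhi} are not determined when (\ref{generic}) fails. A classification of the exceptional spectra with small groups would list the special designs for which an explicit RV test is still possible.

\appendix
\section*{Appendix: Proofs}

\begin{proof}[Proof of Lemma~\ref{lemtower}]
(a) Let $\bx$ solve a linear system of size at most $R$ over a differential field $K$, with $x_1\ne0$ say. The ratios $x_i/x_1$ generate a differential field of transcendence degree at most $R-1$ over $K$. This field contains $x_1'/x_1$, so adjoining $x_1$ is a step of degree at most one. In this way we adjoin fundamental matrices for all the diagonal blocks of a block triangular form of the system. Variation of constants then requires integrals only.

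(b) Let $G$ be the Galois group of the minimal equation of $f$. It maps onto the group of each factor. By Levi's theorem, it contains a closed connected subgroup $H$ whose Lie algebra is simple of rank $\rho$.

Suppose that (\ref{tower}) holds with $m<\rho$. Shrink the disc so that all solutions are holomorphic on it, and let $P$ be the differential field which they generate over $\C(t)$. The groups $G_i=\operatorname{Gal}(PK_i/K_i)$ form a decreasing chain of closed subgroups of $G_0=G$. Since $\dim G_i=\operatorname{tr.deg}(PK_i/K_i)$, we have $\dim G_{i-1}-\dim G_i\le m$.

Assume $H\subset G_{i-1}$. Then the variety $H/(H\cap G_i)$ has dimension at most $m$. If it were not a point, $H$ would act on it with finite kernel, and so would a maximal torus. But a torus acting with finite kernel on an irreducible variety has an orbit of its own dimension, here $\rho>m$. Hence $H\subset G_i$.

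By induction $H\subset G_l$, so $H$ fixes $f$. The same holds for each conjugate of $H$ in $G$. Thus $H$ fixes all the $gf$, $g\in G$. These span the solution space of the minimal equation, so $H$ is trivial, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemdeform}]
Write $z_S,\delta_S$ for the sums of the $z_\sigma,\delta_\sigma$ over $S$, and let matrices act on exterior powers as derivations. Then $\nabla\bv_S=(z_S-\delta_S/t)\bv_S$.

(a) If $\bv_S$ is a polynomial in $1/t$, the span of the $\bh_\sigma$, $\sigma\in S$, has rational Pl\"ucker coordinates. It is thus defined over $\C(t)$, and $S$ is closed.

Conversely, if $S$ is closed, some nonzero multiple $\bx=g\bv_S$, with $g\in\C((1/t))$, has coprime polynomial entries in $t$. It satisfies $\nabla\bx=c\,\bx$ with $c$ rational. The vector $t\nabla\bx$ is polynomial, of degree at most $1+\deg\bx$. Hence $c=c_0+c_1/t$, and
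\[
g'/g=(c_0-z_S)+(c_1+\delta_S)/t .
\]
A nonzero Laurent series in $1/t$ with this property is a monomial. So $\bv_S$ has finitely many terms.

(b) By (\ref{flat}), the operator $\nabla_\alpha\bm\ell=\partial_\alpha\bm\ell+\bm\ell(t\bB_\alpha-\bm\Gamma_\alpha)$ commutes with $\nabla$. It follows that
\[
\bx=\nabla_\alpha\bh_\sigma-t\,(\partial_\alpha z_\sigma)\,\bh_\sigma
\]
satisfies $\nabla\bx=(z_\sigma-\delta_\sigma/t)\bx$. Expanding $\bx$ on the basis $(\bh_\tau)$ shows that it is $\bh_\sigma$ times a factor independent of $t$. This factor is a coefficient of $\bx$, hence holomorphic on $\mathcal{U}$. Therefore $\nabla_\alpha\bv_S=(t\,\partial_\alpha z_S+c)\bv_S$, with $c$ holomorphic on $\mathcal{U}$. For the coefficients of $\bv_S=\sum_m\bv_mt^{-m}$, this reads
\[
\partial_\alpha\bv_m=\bv_{m+1}(\partial_\alpha z_S-\bB_\alpha)+\bv_m(\bm\Gamma_\alpha+c).
\]
Similar equations hold for the derivatives in $\bm\mu$. If all the $\bv_m$ with $m>m_0$ vanish at a point, then by induction so do their partial derivatives of every order. They vanish identically, since $\mathcal{U}$ is connected.
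\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemtransfer}]
Let $\cA=\C\langle t,\partial_t\rangle=\C\langle s,\partial_s\rangle$ be the Weyl algebra, with $s=\partial_t$ and $\partial_s=-t$. The Laplace transform of compactly supported distributions is $\cA$-linear. Let $\cO$ be the $\cA$-module with generators $\mathbf{X}=(X_\sigma)$ and relations $(t\partial_t-t\bZ+\bL)\mathbf{X}=0$. It is holonomic, the leading term $t\partial_t$ being scalar, and so has finite length. Moreover $\C(t)\otimes\cO=\cM$, while $\C(s)\otimes\cO$ is the module of (\ref{fuchs}). Both localizations are exact.

Call a subquotient $\mathcal{Q}$ of $\cO$ \emph{negligible} if $\C(t)\otimes\mathcal{Q}=0$. The module $\mathcal{Q}[1/t]$ is finitely generated over $\C[t,1/t]$ and carries a connection, so it is free. It therefore vanishes when $\mathcal{Q}$ is negligible. All composition factors of $\mathcal{Q}$ are then $\cA/\cA t=\cA/\cA\partial_s$, and $\C(s)\otimes\mathcal{Q}$ has only trivial factors.

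Map $\cO$ to distributions by $X_\sigma\mapsto u_\sigma$. Let $\cK$ be the submodule of elements whose image vanishes on $(z',z_{\max})$, and put $x=\bm\theta\mathbf{X}$. Then
\[
\cD f=\C(s)\otimes\bigl(\cA x/(\cA x\cap\cK)\bigr).
\]
By Lemma~\ref{lemcyclic}, $\cO/\cA x$ is negligible. It remains to show that $\cK$ is negligible.

Let $\cK_0\subset\cK$ consist of the elements whose image is supported in $(-\infty,z']$. The Laplace transform of each of them is $O(t^Ce^{tz'})$ as $t\to+\infty$, for some $C$. By Lemma~\ref{lemshift}, every nonzero submodule of $\cD\Phi$ contains some $\Phi_{d'}$, which grows at the rate $z_{\max}>z'$. So $\cK_0$ is negligible.

The quotient $\cK/\cK_0$ embeds in the distributions supported at $z_{\max}$, whose transforms form $\C[t]e^{tz_{\max}}$. Hence $\C(t)\otimes\cK$ has dimension at most one. By (\ref{closedsets}), a nonzero submodule of $\cM$ has dimension at least $N_{r_+}\ge2$. So $\cK$ is negligible.
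\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemmono}]
(a) By (\ref{flat}), the operator $D_\alpha=\partial_\alpha+\bB_\alpha\partial_s+\bm\Gamma_\alpha$ commutes with $\partial_s\circ(s-\bZ)-\bL$. Let $\mathbf{U}$ be a fundamental matrix of (\ref{fuchs}), locally holomorphic in the spectra. Then $D_\alpha\mathbf{U}=\mathbf{U}\mathbf{C}_\alpha$, with $\mathbf{C}_\alpha$ independent of $s$. Continue this identity along a loop, so that $\mathbf{U}$ becomes $\mathbf{U}\mathbf{g}$. This gives $\partial_\alpha\mathbf{g}=[\mathbf{g},\mathbf{C}_\alpha]$, with the same $\mathbf{C}_\alpha$ for all loops. The same holds for the derivatives in $\bm\mu$, so the monodromy matrices vary by a simultaneous conjugation.

(b) The residue at $z_\sigma$ is $\mathbf{E}_{\sigma\sigma}(\bL-\bI)$, of rank at most one and trace $\delta_\sigma-1$. Replace $\bL$ by $\bL+\epsilon\bI$, with $\epsilon\ne0$ small. The singularity is then non-resonant, so its monodromy is conjugate to the exponential of $2\pi i$ times the residue. Both assertions follow on letting $\epsilon\to0$.

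(c) Take a small fixed circle around the common limit. The monodromy along it is continuous up to the end of the path. Near the end, its characteristic polynomial is constant by (a). In the limit, the circle encloses one simple pole, with residue $\sum_{\sigma\in\cC}\mathbf{E}_{\sigma\sigma}(\bL-\bI)$. This matrix is block triangular, with diagonal blocks $\bL_\cC-\bI$ and $0$. At a simple pole, resonant or not, the eigenvalues of the monodromy are the exponentials of $2\pi i$ times those of the residue.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemparity}]
We first show that every $\nu\vdash j-3$ is contained in partitions of $j$ with content sums of either parity. Two boxes appended to the first row have an odd total content. If $\nu$ has addable boxes with contents of both parities, add one or the other, and then append two boxes to the first row.

Otherwise, all addable boxes have contents of the same parity $b$, and this construction changes the content sum by $b+1$ modulo 2. If there are at least three addable boxes, adding three of them changes it by $b$. If there are fewer, $\nu$ is a rectangle with at least two boxes. The shape $(2,1)$ can then be attached along a side of length at least two. Its contents are $b-1,b,b+1$ modulo 2, and their sum is again $b$.

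By the branching rule, $\dim(\kappa)\ge\sum_{\nu\subset\kappa}\dim(\nu)$, the sum being over $\nu\vdash j-3$. Hence $\dim(\kappa)^2\ge\sum_{\nu\subset\kappa}\dim(\nu)^2$. When we sum over the $\kappa$ in (\ref{omega}), every $\nu$ occurs at least once. Therefore $\omega\ge\sum_{\nu\vdash j-3}\dim(\nu)^2=(j-3)!$.
\end{proof}

\end{document}
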